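\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\DeclareMathOperator{\Prob}{\mathbf{P}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ee}{\mathrm{e}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Uniqueness of many RSBM communities]{The threshold for uniqueness of communities in regular stochastic block models with many clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the regular stochastic block model with $k$ clusters of $n$ vertices each and any fixed total degree $d \ge 3$. Both $k$ and the matrix of intra-cluster and inter-cluster degrees may vary arbitrarily with $n$. Our principal result is that, with probability $1-O(kn^{2-d})$, every equitable partition of the graph, apart from the partition into singletons, consists of unions of clusters. Hence for $k=o(n^{d-2})$ the graph determines its clusters even when their number, size and degrees are unknown. This range of $k$ is optimal. When no entry of the matrix equals $1$, we find the asymptotic probability of failure for every $k$; it is governed by pairs of twin vertices. We also show that, under a mild condition on the matrix, clusters of \emph{bounded} size are unique as $k\to\infty$.
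\end{abstract}

\maketitle

\section{Introduction}\label{intro}

The \emph{regular stochastic block model} (RSBM) describes a clustered network in which the number of neighbours that a vertex has in each community depends only on its own community. Before trying to recover the communities of such a network, one needs to know that the network determines them. This paper asks how numerous, and how small, the communities can be before it ceases to do so.

In the classical stochastic block model (introduced in \cite{holland}, surveyed in \cite{survey}) the edges are independent. When the average degree is bounded, there are isolated vertices, so the communities cannot be identified exactly. Much of the theory treats a fixed number of communities. Recent work \cite{chin, carpentier} shows that the behaviour of the model changes when this number grows like a power of the number of vertices.

The RSBM with two clusters was introduced by Brito, Dumitriu, Ganguly, Hoffman and Tran \cite{brito}. They proved that the clusters are unique asymptotically almost surely if the intra-cluster degree $d_1$ and the inter-cluster degree $d_2$ satisfy $d_1>d_2>d'$ for a large constant $d'$, and they conjectured that $d'=2$ suffices. Karmakar and Podder \cite[Theorem 3.1]{KP} proved uniqueness for a fixed number $k \ge 3$ of clusters and a fixed matrix $A$ of degrees, provided that all entries of $A$ are sufficiently large and obey certain comparability conditions. Both results exclude a second partition \emph{with the same matrix}. The model is also studied under the name of equitable random graphs \cite{newman_martin, barucca}, and it contains the random lifts \cite{amit_linial} of simple regular graphs. For computational questions about its noisy versions, see \cite{bandeira, kunisky_yu}. In the case of a single cluster, Backhausz and Szegedy \cite{BS} showed that a random regular graph does not cover, even approximately, a non-trivial weighted graph of bounded size. Isaev, Makai, McKay, Pra{\l}at, Tan and Zhukovskii \cite{isaev} showed that a random regular graph of sufficiently large degree has no non-trivial equitable partition at all.

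Our results hold for every $d\ge3$, and their constants depend on neither $k$ nor $A$. The principal one is Theorem~\ref{main_2} in \S\ref{sec:all}, which compares the clusters with \emph{all} equitable partitions, having any number of parts of any sizes. With probability $1-O(kn^{2-d})$, each of these is either the partition into singletons or a coarsening of the partition into clusters. The special case of a fixed matrix removes the hypotheses on $A$ from the theorem of \cite{KP} and contains the conjecture of \cite{brito}. In general, the theorem allows any $k=o(n^{d-2})$, so that for $d\ge4$ the clusters may be far more numerous than the vertices in each. It also shows that $n^{d-2}$ is the true threshold. Beyond the threshold, uniqueness depends on $A$. Theorem~\ref{main_1} in \S\ref{sec:bounded} gives a condition on $A$ under which the clusters are unique in the sense of \cite{brito, KP} for arbitrarily large $k$, even if $n$ stays bounded. Both theorems concern identifiability, and we make no claim about efficient algorithms.

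We borrow from \cite{BS} the idea of comparing the entropies of stars and edges, together with the observation that in an equitable colouring the colour of the last neighbour of a vertex is forced. In \S\ref{sec:bounded} we turn this into a first moment bound whose error terms are small compared with the entropy of the competing partition, whatever the size of the graph. That bound cannot exclude partitions with many tiny parts, or partitions that disturb many clusters slightly. In \S\ref{sec:all} we exclude those by counting subgraphs and averaging over scales.

\subsection{Notations}\label{notation}
The integer $d\ge3$ is fixed, $[k]=\{1,\ldots,k\}$, and logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line. These, and the constants implicit in $O(\cdot)$, depend only on $d$, while $C_L$ may also depend on a parameter $L$. We assume throughout that $n$ exceeds a constant depending only on $d$ (and on $L$, where it appears).

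A graph $F$ has $v(F)$ vertices and $e(F)$ edges. A partition of the vertices of a $d$-regular graph is \emph{equitable} if any two vertices in the same part have equally many neighbours in each part. Two parts, possibly equal, are \emph{adjacent} if an edge joins them. In that case every vertex of either has a neighbour in the other, so each part is adjacent to at most $d$ parts.

For a vertex set $X$, let $u(X)$ be the number of vertices outside $X$ that have exactly one neighbour in $X$. Following \cite{fast_hicks}, a non-empty $X$ with $u(X)=0$ is a \emph{fort}. Two vertices are \emph{twins} if they form a fort, that is, if every other vertex is adjacent to both or to neither.

We write $\Ent$ for Shannon entropy. For a non-negative vector $x$ with sum $|x|$, put $\psi(x)=\sum_j x_j\log(|x|/x_j)$. This is $|x|$ times the entropy of $x/|x|$, and it is non-decreasing in each coordinate.

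We shall twice use the following count. In a directed graph with out-degrees at most $\Delta$, fix a set of roots. Then
\begin{equation}\label{animals}
\#\{W: |W|=w,\ W \text{ contains the roots and is reachable from them within } W\}\le 2^{\Delta w}.
\end{equation}
Indeed, one can explore $W$ from the roots, recording at each element which out-neighbours lie in $W$.

\subsection{Description of the model}\label{model}
A symmetric $k\times k$ matrix $A=(a_{i,j})$ of non-negative integers is \emph{admissible} if
\begin{enumerate}[(i)]
\item every row sums to $d$, and every $na_{i,i}$ is even;
\item the \emph{base graph} on $[k]$, which joins distinct $i,j$ when $a_{i,j}>0$, is connected.
\end{enumerate}
In \cite{KP} all entries are positive, which forces $k\le d$. We allow zeros so that $k$ can grow. Distances between clusters are measured in the base graph.

A set $V$ of $kn$ vertices is divided into clusters $\CC_1,\ldots,\CC_k$ of size $n$. We may regard this division as fixed, because our statements do not depend on the labels of the vertices. The random graph $G$ is the union of independent \emph{blocks}: a uniform simple $a_{i,i}$-regular graph on each $\CC_i$, and a uniform simple $a_{i,j}$-regular bipartite graph between $\CC_i$ and $\CC_j$ for each $i<j$. Every path in the base graph starting at $i$ can be followed in $G$ from any vertex of $\CC_i$.

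An \emph{$A$-partition} of $G$ is a partition into $k$ parts of size $n$ that can be numbered so that each vertex in part $i$ has $a_{i,j}$ neighbours in part $j$. The clusters are \emph{unique} if they form the only $A$-partition. A partition \emph{splits} a cluster if the cluster meets at least two parts. An equitable partition is \emph{spurious} if it splits some cluster and is not the partition into singletons.

\subsection{Configuration model and subgraph probabilities}\label{configuration}
Give every vertex of $\CC_i$ half-edges numbered $1,\ldots,d$, of which $a_{i,j}$ \emph{point to} $\CC_j$, using the same pattern throughout $\CC_i$. For $i<j$, match the half-edges pointing from $\CC_i$ to $\CC_j$ uniformly with those pointing from $\CC_j$ to $\CC_i$. Match those pointing from $\CC_i$ to itself uniformly among themselves. Conditioning each block to be simple produces $G$.

A configuration multigraph, bipartite or not, with degrees at most $d$ and sufficiently many edges is simple with probability at least $c$ (see \cite{bollobas, janson}). The conditioning therefore increases the probability of an event by at most a factor $C$ \emph{for each block on which the event depends}. Since $k$ is unbounded, we shall keep track of the number of such blocks.

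For every fixed simple graph $F$ with vertices in $V$, we have
\begin{equation}\label{subgraph}
\Prob[F\subset G]\le (C/n)^{e(F)}.
\end{equation}
To see this, consider a block with $M\ge n/2$ edges in which $j$ edges are prescribed. Their half-edges can be chosen in at most $d^{2j}$ ways. Before conditioning, each choice is realised with probability at most $1/(M(M-1)\cdots(M-j+1))\le(\ee/M)^j$. At most $e(F)$ blocks are involved, so \eqref{subgraph} follows.

\section{Uniqueness of clusters of bounded size}\label{sec:bounded}

Let $s(A)$ be the least size of a non-empty set $U\subset[k]$ such that $\sum_{i\in U}a_{i,j}\ne1$ for all $j\notin U$. Our first main result places no restriction on $k$ in terms of $n$.

\begin{theorem}\label{main_1}
For each $d\ge3$ there exist $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $k$ and all admissible $A$,
\[
\Prob[\text{the clusters are not unique}]\le k^2n^{-c\,s(A)}.
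\]
In particular, $n_0$ can be chosen so that this probability is at most $1/k$ whenever $s(A)\ge\log k$.
\end{theorem}

\begin{rem}
Let $A$ be the adjacency matrix of a simple graph of girth $g$, so that $G$ is a random lift and $s(A)$ is the size of a smallest fort $U$ of the base graph. Every edge at a vertex of $U$ begins a path of length at most $2$ ending in $U$. Concatenating $j$ such paths gives at least $(d-1)^j$ non-backtracking walks from one vertex, and their ends are distinct if $4j<g$. Thus $s(A)\ge(d-1)^{\lfloor(g-1)/4\rfloor}$, and $g\ge4+6\log\log k$ is enough for clusters of size $n_0$ to be unique with probability at least $1-1/k$.
\end{rem}

The proof rests on two lemmas, the second of which is used again in \S\ref{sec:all}.

\begin{lemma}\label{rearrangement}
There exists $\kappa=\kappa(d)\in[\frac12,1-\frac1d)$ such that every random rearrangement $Y=(Y_1,\ldots,Y_d)$ of a fixed multiset, with any law, satisfies $\Ent(Y)\le\kappa\sum_{j}\Ent(Y_j)$.
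\end{lemma}

\begin{proof}
Up to renaming symbols there are finitely many multisets, so we fix one. The laws of $Y$ form a compact simplex. At its vertices both sides vanish, and elsewhere the ratio $\rho=\Ent(Y)/\sum_j\Ent(Y_j)$ is continuous.

Any $d-1$ coordinates determine $Y$, so $\Ent(Y)\le\sum_{j\ne i}\Ent(Y_j)$ for each $i$. Averaging over $i$ gives $\rho\le1-1/d$. Equality would make any $d-1$ coordinates independent, and hence any two. The number of occurrences of a symbol is constant, and its variance would then be the sum of the variances of its $d$ indicators. All these indicators would be constant, so $Y$ would be deterministic. Thus $\rho<1-1/d$ off the vertices.

Near the point mass at $y$, put $\varepsilon=\Prob[Y\ne y]$ and $\varepsilon_j=\Prob[Y_j\ne y_j]\le\varepsilon$. Distinct rearrangements differ in at least two places, so $\sum_j\varepsilon_j\ge2\varepsilon$. Therefore
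\[
\sum_j\Ent(Y_j)\ge\sum_j\varepsilon_j\log\frac1{\varepsilon_j}\ge2\varepsilon\log\frac1\varepsilon,
\qquad
\Ent(Y)\le\varepsilon\log\frac1\varepsilon+O(\varepsilon).
\]
Hence $\limsup\rho\le\frac12<1-\frac1d$ at each vertex, and compactness completes the proof.
\end{proof}

A \emph{colouring} is a map $f:V\to\{0,1,2,\ldots\}$. The \emph{profile} of a vertex is the multiset of colours of its $d$ neighbours. The \emph{cells} of $f$ are the non-empty sets $\CC_i\cap f^{-1}(\alpha)$, which we index by the pairs $(i,\alpha)$. A cell is \emph{major} if it has more than $n/2$ vertices, and \emph{minor} otherwise. A cluster is \emph{mixed} if it contains at least two cells. The \emph{entropy} of $f$ is
\[
H(f)=\sum_{\text{cells }\sigma}|\sigma|\log\frac{n}{|\sigma|}.
\]
A minor cell contributes at least $|\sigma|\log2$ and, by concavity, at least $\log n$. A mixed cluster contains at least one minor cell and at most one major cell. Consequently
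\begin{equation}\label{few_cells}
\#\{\text{cells in mixed clusters}\}\le\frac{2H(f)}{\log n},
\qquad
\sum_{\sigma\text{ minor}}|\sigma|\le\frac{H(f)}{\log2}.
\end{equation}

A \emph{template} consists of a finite set of pairs $(i,\alpha)$, a profile for each of these pairs, and a set $Z\subset V$ of \emph{exceptional} vertices, each with a prescribed colour and profile. A colouring of $G$ \emph{fits} the template if its cells are indexed by exactly the given pairs, the vertices of $Z$ have their prescribed colours and profiles, and every other vertex has the profile assigned to its cell.

\begin{lemma}\label{template}
There exists $\gamma=\gamma(d)>0$ such that, for every $k$, every admissible $A$, every template and every $h>0$ with $h\ge|Z|\log n$,
\[
\Prob[\text{some colouring $f$ with $H(f)\ge h$ fits the template}]\le\ee^{-\gamma h}.
\]
\end{lemma}

\begin{proof}
Put $\gamma=(d-1-\kappa d)/3>0$. A positive value of $H(f)$ is at least $\log n$, so we may assume $h\ge\log n$. It suffices to prove the bound $\ee^{-2\gamma h}$ for colourings with $h\le H(f)<h+1$, and then to sum over $h,h+1,\ldots$. Below, $o(h)$ denotes $h$ times a quantity that tends to $0$ as $n\to\infty$, uniformly in $h$, $k$, $A$ and the template.

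\emph{Step 1: edge counts.} For cells $\sigma,\sigma'$, let $m(\sigma,\sigma')$ be the number of half-edges at $\sigma$ whose partners are at $\sigma'$. This array is symmetric. The template determines which clusters are mixed, and by \eqref{few_cells} we may assume that they contain $O(h/\log n)$ cells. For a given $\sigma$, the template allows $m(\sigma,\sigma')>0$ for at most $d^2(1+|Z\cap\sigma|)$ cells $\sigma'$. So the positive entries with $\sigma$ minor lie among $O(h/\log n)$ positions determined by the template. By \eqref{few_cells}, their sum is $O(h)$.

Once we know which cells are minor, these entries determine all the cell sizes. By symmetry and the identities $\sum_{\sigma'\subset\CC_j}m(\sigma,\sigma')=a_{i,j}|\sigma|$ for $\sigma\subset\CC_i$, they then determine the whole array. The number of possible arrays is thus at most
\[
2^{O(h/\log n)}\binom{O(h)}{O(h/\log n)}=\ee^{o(h)}.
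\]

Fix one of them. It determines $H=H(f)=\sum_iH_i$, where $H_i=\psi((|\sigma|)_{\sigma\subset\CC_i})$. Define
\[
\Psi_{i,j}=\psi\big((m(\sigma,\sigma'))_{\sigma\subset\CC_i,\,\sigma'\subset\CC_j}\big),
\qquad
\Phi=\sum_\sigma\sum_{j}\psi\big((m(\sigma,\sigma'))_{\sigma'\subset\CC_j}\big).
\]
The chain rule for entropy gives the identity below. The inequality follows from it by subadditivity, which says that $\Psi_{i,j}\le a_{i,j}(H_i+H_j)$:
\begin{equation}\label{chain}
\sum_{i,j}\Psi_{i,j}=dH+\Phi,\qquad\Phi\le dH.
\end{equation}
At most $\ee^H$ colourings have the given cell sizes. Fix one that gives $Z$ its prescribed colours.

\emph{Step 2: labellings.} A \emph{labelling} assigns a colour to every half-edge, subject to two requirements. The labels at each vertex must form its prescribed profile. For all cells $\sigma$ and $\sigma'=(j,\alpha)$, exactly $m(\sigma,\sigma')$ of the half-edges pointing from $\sigma$ to $\CC_j$ must have label $\alpha$. If $f$ fits the template with array $m$, then some labelling is \emph{realised}, meaning that each label is the colour of the vertex at the other end of the edge. We claim that
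\begin{equation}\label{labellings}
\#\{\text{labellings}\}\le(d!)^{|Z|}\ee^{\kappa\Phi}=\ee^{\kappa\Phi+o(h)}.
\end{equation}

Fix the labels at $Z$. The remaining requirements concern each set $S=\sigma\setminus Z$ separately, and prescribe counts $m'(\sigma,\sigma')\le m(\sigma,\sigma')$ on it. Suppose $S$ is non-empty and has $J\ge1$ valid labellings. Choose one uniformly, and let $Y$ be the vector of labels at an independent uniform vertex of $S$. Subadditivity and concavity of entropy give $\log J\le|S|\Ent(Y)$. Next apply Lemma~\ref{rearrangement}, and use concavity again to pool the coordinates that point to the same cluster. This yields
\[
\log J\le\kappa|S|\sum_{\ell=1}^d\Ent(Y_\ell)\le\kappa\sum_j\psi\big((m'(\sigma,\sigma'))_{\sigma'\subset\CC_j}\big).
\]
Since $\psi$ is monotone, we may replace $m'$ by $m$. Summing over $\sigma$ proves \eqref{labellings}.

\emph{Step 3: realising a labelling.} A block that meets no mixed cluster has $\Psi_{i,j}=0$, and we ignore it. There are $O(h/\log n)$ other blocks, so conditioning them to be simple costs a factor $\ee^{o(h)}$. Before conditioning, a given labelling is realised in a block with probability
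\[
\frac{\prod_{\sigma\subset\CC_i,\,\sigma'\subset\CC_j}m(\sigma,\sigma')!}{(a_{i,j}n)!}
\qquad\text{or}\qquad
\frac{\prod_{\{\sigma,\sigma'\}}m(\sigma,\sigma')!\,\prod_\sigma(m(\sigma,\sigma)-1)!!}{(a_{i,i}n-1)!!},
\]
according as $i\ne j$ or $i=j$. In the second expression, $\sigma$ and $\sigma'$ are distinct cells of $\CC_i$.

Up to bounded factors, $x!$ equals $\sqrt x(x/\ee)^x$ for $x\ge1$, and $(x-1)!!$ equals $(x/\ee)^{x/2}$ for even $x$. The two probabilities are therefore at most $\ee^{-\Psi_{i,j}}$ and $\ee^{-\Psi_{i,i}/2}$ respectively, multiplied by $C$ and by a factor $C\sqrt{m(\sigma,\sigma')}$ for each positive entry involving a minor cell. (When $i\ne j$, the square root from a pair of major cells is absorbed by that from the denominator.) Over all blocks there are $O(h/\log n)$ such entries, with sum $O(h)$. Since $\log x\le\log\log n+x/\log n$, the extra factors multiply to $\ee^{o(h)}$. By \eqref{chain}, a given labelling is realised with probability at most $\exp\{-\frac12(dH+\Phi)+o(h)\}$.

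We now sum over colourings and labellings. As $\kappa\ge\frac12$ and $\Phi\le dH$, each array contributes at most
\[
\exp\big\{H+\kappa\Phi-\tfrac12(dH+\Phi)+o(h)\big\}\le\exp\{-(d-1-\kappa d)H+o(h)\}\le\ee^{-3\gamma h+o(h)}.
\]
There are $\ee^{o(h)}$ arrays, so the total is at most $\ee^{-2\gamma h}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main_1}]
Let $\tau:V\to[k]$ number the parts of a second $A$-partition. These parts have size $n$, so some cluster is split. Join two split clusters if they are at distance at most $2$, and let $U\subset[k]$ be a component of the resulting graph. Let $U'$ be the set of indices within distance $2$ of $U$. Then $U'$ is connected in the base graph, and the clusters in $U'\setminus U$ are not split.

Suppose that $j\notin U$ and $\sum_{i\in U}a_{i,j}=1$, with $a_{i,j}=1$ for $i\in U$. Then $\tau$ is constant on $\CC_j$ and on each cluster adjacent to it other than $\CC_i$. This forces the value of $\tau$ at the neighbour in $\CC_i$ of each vertex of $\CC_j$. So $\tau$ is constant on $\CC_i$, a contradiction. Hence $|U|\ge s(A)$.

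Let $f$ equal $\tau$ on the clusters in $U$ and $0$ elsewhere. Put
\[
W=\{(i,\tau(v)):i\in U',\ v\in\CC_i\},\qquad w=|W|\ge s(A).
\]
The set $W$ determines $U$ and the cells of $f$. If $v\in\CC_j$ and $j$ is within distance $1$ of $U$, the profile of $v$ is obtained from row $\tau(v)$ of $A$ by changing $a_{j,\ell}$ copies of $\tau(\CC_\ell)$ to $0$, for each $\ell\notin U$ with $a_{j,\ell}>0$. All other profiles consist of zeros. Thus $f$ fits a template that is determined by $W$ and has $Z=\emptyset$. By \eqref{few_cells},
\[
w\le\frac{2H(f)}{\log n}+d^2|U|\le\frac{(d^2+2)H(f)}{\log n}.
\]

To count the sets $W$, join $(i,\alpha)$ to $(j,\alpha')$ whenever $a_{i,j}a_{\alpha,\alpha'}>0$. This graph has degrees at most $d^2$. If $U\ne[k]$, then $U'$ contains an unsplit cluster. Following paths of $G$ to that cluster shows that $W$ is reachable from one root, for which there are at most $k^2$ choices. If $U=[k]$, then $W$ is likewise reachable from its elements with first coordinate $1$, for which there are at most $2^k\le2^w$ choices. By \eqref{animals}, there are at most $k^2C^w$ possible sets $W$ of size $w$. Lemma~\ref{template} now bounds the probability of a second $A$-partition by
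\[
\sum_{w\ge s(A)}k^2C^wn^{-\gamma w/(d^2+2)}\le k^2n^{-c\,s(A)}.
\]
If $s(A)\ge\log k$, this is at most $k^{2-c\log n}$, which gives the last assertion.
\end{proof}

\section{Almost sure uniqueness of clusters among all equitable partitions}\label{sec:all}

We come to the principal result. A pair of twins, together with all the other vertices as singletons, is a spurious partition. The theorem says that this is essentially the only way for spurious partitions to appear at or below the scale $k=n^{d-2}$.

\begin{theorem}\label{main_2}
For each $d\ge3$ there exist positive constants $c$, $C$ and $n_0$ such that the following hold for all $n\ge n_0$ and all $k\ge1$.
\begin{enumerate}[(i)]
\item For every admissible $A$,
\begin{align}
\Prob[G\text{ has a spurious partition}]&\le Ckn^{2-d},\label{upper}\\
\Prob[G\text{ has a spurious partition but no twins}]&\le Ckn^{-3(d-2)/2}.\label{no_twins}
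\end{align}
\item Suppose that $A$ is admissible and has no entry equal to $1$. Then the expected number $\lambda$ of pairs of twins satisfies $ckn^{2-d}\le\lambda\le Ckn^{2-d}$, and
\[
\Prob[G\text{ has a spurious partition}]=(1+o(1))(1-\ee^{-\lambda})
\]
as $n\to\infty$, uniformly in $k$ and $A$.
\item If $2d$ divides $k$, there is an admissible $A$ for which
\[
\Prob[\text{the clusters are unique}]\le\exp(-ckn^{2-d}).
\]
\end{enumerate}
\end{theorem}

If $G$ has no spurious partition, then the clusters form its finest equitable partition other than the partition into singletons. This description refers to none of $k$, $n$ and $A$. It also shows that the clusters form the only equitable partition with $k$ parts, so they are unique. By (i), this happens with probability tending to $1$, for every choice of $A$, when $k=o(n^{d-2})$. By (iii), the range cannot be enlarged even for uniqueness in the weaker sense of \cite{brito, KP}.

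\begin{rem}
Taking a single cluster, \eqref{upper} says that a uniform $d$-regular graph on $N$ vertices has an equitable partition with neither $1$ nor $N$ parts with probability $O(N^{2-d})$. So whenever $k,n\ge2$, the total variation distance between the RSBM and the uniform $d$-regular graph on $kn$ vertices is $1-O((kn)^{2-d})$. This extends \cite[Theorem 2.1]{KP} to arbitrary $k$ and $n$ with $kn\to\infty$.
\end{rem}

Most of the work lies in \eqref{no_twins}. That bound is trivial for $k\ge n^{3(d-2)/2}$, so until the end of \S\ref{small} we assume
\begin{equation}\label{poly}
kn\le n^{2d}.
\end{equation}

Both the clusters and the singletons form equitable partitions. We therefore attach to each spurious partition a colouring whose entropy measures its distance from both. Let $V^*$ be the union of the split clusters. Call a vertex of $V^*$ \emph{lone} if its part contains no other vertex of $V^*$. Let $S_1,\ldots,S_q$ be those intersections of parts with $V^*$ that have at least two vertices, and set
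\begin{equation}\label{def_f}
f=\alpha\ \text{ on }S_\alpha,\qquad f=0\ \text{ on lone vertices and on unsplit clusters}.
\end{equation}
Call a split cluster \emph{anchored} if some part contains at least $n/d$ of its vertices. Let $r$ be the number of anchored clusters, and put $t=q+r$.

A \emph{frontier} cluster is a split cluster adjacent to an unsplit one, or an unsplit cluster adjacent to a split one. A cluster adjacent to an unsplit cluster meets at most $d$ parts. Hence every split frontier cluster is anchored, and
\begin{equation}\label{frontier}
\text{there are at most $r$ split and at most $dr$ unsplit frontier clusters.}
\end{equation}
It follows that $t\ge1$. Indeed, $r=0$ forces $V^*=V$ because the base graph is connected, and $q=0$ would then make every part a singleton.

The bound \eqref{no_twins} is the sum of the two bounds in the next proposition, which we prove in \S\ref{large} and \S\ref{small} respectively.

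\begin{prop}\label{two_cases}
Assume \eqref{poly}. There exists $K=K(d)$ such that:
\begin{enumerate}[(i)]
\item the probability that some spurious partition has $H(f)\ge Kt\log n$ is at most $n^{-2d}$;
\item the probability that $G$ has no twins and some spurious partition has $H(f)<Kt\log n$ is $O(kn^{-3(d-2)/2})$.
\end{enumerate}
\end{prop}

\subsection{When $H(f)\ge Kt\log n$}\label{large}
We show that $f$ fits one of a small number of templates. Let $Z$ be the set of lone vertices that have a neighbour of non-zero colour. The part containing $S_\alpha$ is adjacent to at most $d$ parts, and each of them has at most one lone vertex. Hence $|Z|\le dq$.

Consider $v\in\CC_i$. The multiset of parts containing its neighbours depends only on the part of $v$. The contribution of unsplit clusters to this multiset depends only on $i$. Hence the profile of $v$ under $f$ depends only on $i$ and the part of $v$, and it depends on the part alone if $\CC_i$ is split and not a frontier cluster. So there are multisets $R_1,\ldots,R_q$ such that the following hold for vertices outside $Z$.
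\begin{itemize}
\item Outside the frontier clusters, a vertex of colour $\alpha\ge1$ has profile $R_\alpha$, and the profile of a vertex of colour $0$ consists of zeros.
\item The profile is constant on each cell of a frontier cluster. By \eqref{frontier}, there are at most $2dr$ such cells.
\end{itemize}
Thus $f$ fits a template with exceptional set $Z$.

Let $w$ be the number of cells of non-zero colour. Each lies in a mixed cluster, so $H(f)\ge\frac w2\log n$ by \eqref{few_cells}. Call such a cell a \emph{root} if it lies in $\CC_1$ or contains a neighbour of a vertex of colour $0$. A vertex of colour $0$ with a neighbour of non-zero colour lies in $Z$ or in an unsplit frontier cluster. The vertices of an unsplit cluster have neighbours in at most $d^2$ cells altogether. There are therefore at most $q+d|Z|+d^3r=O(t)$ roots.

Record $q$, the multisets $R_\alpha$, the indices and profiles of the frontier cells, the vertices of $Z$ with their profiles, and the indices of the roots. This record consists of $O(t)$ vertices, cluster indices and colours. By \eqref{poly}, it has at most $n^{C_1t}$ possible values, where $C_1$ depends only on $d$.

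The record assigns a profile to each pair $(i,\alpha)$ with $1\le\alpha\le q$, namely the recorded one for a frontier cell and $R_\alpha$ otherwise. Draw an arrow from $(i,\alpha)$ to $(j,\alpha')$ if $a_{i,j}>0$ and $\alpha'\ge1$ occurs in this profile. Out-degrees are at most $d^2$, and each edge of $G$ between vertices of non-zero colour gives arrows in both directions between their cells. From any vertex of non-zero colour, follow a path of $G$ to $\CC_1$, stopping early if the next vertex has colour $0$. The path ends in a root. So the set of cells of non-zero colour is reachable from the roots, and by \eqref{animals} it has at most $2^{d^2w}$ possibilities.

It remains to say which clusters contain a cell of colour $0$. This is in doubt only for clusters containing a cell of non-zero colour, so there are at most $2^w$ possibilities. For given $t$ and $w$, we thus need at most $n^{C_1t}C^w$ templates.

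If $H(f)\ge Kt\log n$, then $H(f)\ge h:=(Kt/2+w/4)\log n$. For $K\ge2d$ we have $h\ge|Z|\log n$. By Lemma~\ref{template}, the probability in Proposition~\ref{two_cases}(i) is at most
\[
\sum_{t\ge1}n^{(C_1-\gamma K/2)t}\sum_{w\ge0}\big(Cn^{-\gamma/4}\big)^w\le n^{-2d},
\]
provided $K=K(d)$ is large enough. We fix such a $K$ from now on.

\subsection{When $H(f)<Kt\log n$}\label{small}
We first establish two expansion properties of $G$, and then show that they exclude this case deterministically.

For $X\subset V$, let $F_X$ be the graph formed by the edges meeting $X$. Call $X$ \emph{linked} if $F_X$ is connected. The components of $F_X$ divide $X$ into linked pieces, and $u$ is additive over these pieces. Suppose $e'$ edges have exactly one end in $X$. Then $e(F_X)=(d|X|+e')/2$ and $v(F_X)\le|X|+(e'+u(X))/2$, so
\begin{equation}\label{excess}
v(F_X)-e(F_X)\le-\frac{(d-2)|X|}{2}+\frac{u(X)}2.
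\end{equation}

Fix a cluster and an integer $L\ge2$. Consider the linked sets $X$ of size $x$ that meet this cluster, have at most $L$ vertices in every cluster, and satisfy $u(X)\le y$. Their expected number is at most
\begin{equation}\label{linked}
C_L^x\,n^{-(d-2)x/2+y/2}.
\end{equation}
Indeed, $F_X$ has at most $(d+1)x$ vertices, and at most $(d+1)L$ in each cluster. So there are at most $C_L^x$ ways to choose the shape of a rooted spanning tree, the clusters of its vertices, the remaining edges, and the positions occupied by $X$. There are then at most $n^{v(F_X)}$ ways to choose the vertices themselves. Now \eqref{subgraph} and \eqref{excess} give \eqref{linked}.

A \emph{family of bags} is a collection of disjoint subsets of $V$, each of size between $2$ and $L$. A half-edge leading from a vertex of a bag $P$ to a vertex $v$ is \emph{good} if either
\begin{itemize}
\item $v$ lies in a bag $P'$, possibly equal to $P$, every vertex of $P$ has a neighbour in $P'$, and every vertex of $P'$ has a neighbour in $P$; or
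\item $v$ lies in no bag and is adjacent to every vertex of $P$.
\end{itemize}
The other half-edges at vertices of bags are \emph{bad}.

\begin{lemma}\label{expansion}
Let $p=200d$ and fix $L\ge2$. Outside an event of probability at most $C_Lkn^{-3(d-2)/2}$, either $G$ has twins or both of the following hold.
\begin{enumerate}[(a)]
\item Every $X\subset V$ with at most $L$ vertices in each cluster satisfies $|X|\le p\,u(X)$.
\item In every family of bags, the number of bags is at most $p$ times the number of bad half-edges.
\end{enumerate}
\end{lemma}

It will be essential that $p$ does not depend on $L$.

\begin{proof}
The linked pieces of a fort are forts, and no fort has size $1$. By \eqref{linked}, with $pL$ in place of $L$, a linked fort of size between $3$ and $pL$ exists with probability at most $C_Lkn^{-3(d-2)/2}$. It therefore suffices to bound the probability that (a) or (b) fails while $G$ has no fort of size at most $pL$.

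If (a) fails, it fails for a linked set $X$, of size $x$ say. If $x\le p$, then $u(X)=0$ and $X$ is a small fort. So $x>p$ and $u(X)<x/p$. By \eqref{poly} and \eqref{linked}, such a set exists with probability at most
\begin{equation}\label{tail}
\sum_{x>p}C_L^x\,n^{2d-x/2+x/(2p)}\le\sum_{x>p}\big(C_Ln^{-1/5}\big)^x\le n^{-2d}.
\end{equation}

Suppose that (b) fails. Let $F$ consist of the vertices of the bags and the edges that contain a good half-edge. Let $Q$ be the simple graph obtained from $F$ by contracting each bag, deleting loops and merging parallel edges. Its \emph{nodes} are bags or single vertices. If two nodes are adjacent in $Q$, then every vertex of either has an $F$-neighbour in the other.

Some component of $Q$ has $b$ bags and $\beta<b/p$ bad half-edges. Restrict $F$ and $Q$ to this component, and let $x\ge2b$ be the total size of its bags. If $b\le p$, then $\beta=0$, and the union of these bags is a fort of size at most $pL$. So $b>p$, and the smallest bag has at most $x/p$ vertices.

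An edge of $Q$ between nodes $P$ and $P'$ comes from $j\ge\max\{|P|,|P'|\}$ edges of $F$, and
\[
j-1\ge\frac j2\Big(1-\frac1{|P|}\Big)+\frac j2\Big(1-\frac1{|P'|}\Big).
\]
An edge inside a bag contributes $1$ to $e(F)-e(Q)$. Thus each good half-edge at a bag $P$ accounts for at least $\frac12(1-1/|P|)$ of this difference, and we get
\begin{equation}\label{contraction}
e(F)-e(Q)\ge\frac{d(x-b)-\beta}2,\qquad v(F)-v(Q)=x-b.
\end{equation}

We now count the possible graphs $F$ together with their nodes, for given values of $x$, $v(F)$, $e(F)$, $v(Q)$ and $e(Q)$. All of these values are $O(x)$.
\begin{itemize}
\item Choose the shape of a spanning tree of $Q$ rooted at a smallest bag, and the sizes of its nodes. There are at most $C_L^x$ ways.
\item Choose the vertices, starting at the root. Each vertex of the root has at most $kn$ choices. Every other vertex has a neighbour in the parent node, so it has at most $dLn$ choices. This gives at most $C_L^xk^{x/p}n^{v(F)}$ ways.
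\item Orient the other $e(Q)-v(Q)+1$ edges of $Q$, and choose how many leave each node, in at most $C_L^x$ ways. Specify the far end of each by naming one of its vertices, in at most $dLn$ ways.
\item Choose the edges of $F$ within nodes and between adjacent nodes. There are at most $C_L^x$ ways.
\end{itemize}
By \eqref{subgraph}, \eqref{poly} and \eqref{contraction}, the expected number of such structures in $G$ is at most $C_L^x$ times $n$ to the power
\begin{align*}
\frac{2dx}p+1+\big(v(F)-v(Q)\big)-\big(e(F)-e(Q)\big)
&\le\frac x{100}+1+\frac\beta2-\frac{(d-2)(x-b)}2\\
&\le\frac x{100}+\frac x{2p}+\frac x{4p}-\frac x4\le-\frac x5.
\end{align*}
Summing over the parameters as in \eqref{tail} completes the proof.
\end{proof}

Given a spurious partition and its colouring $f$, put
\[
\Lambda=\sum_{\sigma\text{ minor}}\min\{|\sigma|,L\}.
\]
For $1\le s\le n/2$, we have $s\log(n/s)\ge\frac12\min\{s,L\}\log n$. This is clear for $s\le L$, and follows for larger $s$ by concavity. Hence
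\begin{equation}\label{Lambda_H}
\Lambda\le\frac{2H(f)}{\log n}.
\end{equation}

\begin{lemma}\label{scales}
There exists $C_2=C_2(d)$ such that, if $L\ge16$ and $G$ has properties \textup{(a)} and \textup{(b)} of Lemma~\ref{expansion}, then every spurious partition satisfies $t\le C_2\Lambda/\log\log L$.
\end{lemma}

\begin{proof}
Throughout, $\theta$ is an integer with $1\le\theta<L$.

\emph{Step 1: bounding $r$.} Let $N_\theta$ be the number of clusters that have more than $\theta$ vertices in minor cells. These include all clusters whose cells each have fewer than $n-\theta$ vertices. Note that $\sum_{\theta<L}N_\theta\le\Lambda$.

Call a cluster \emph{pure} if one part contains all but at most $\theta$ of its vertices, and call its vertices outside that part \emph{strays}. Unsplit clusters are pure. Let $X$ be the set of all strays.

Suppose that $v\in\CC_j\setminus X$ has exactly one neighbour in $X$. We claim that $\CC_j$ or a cluster adjacent to it is impure. Suppose not. At most $(d+1)\theta<n$ vertices of $\CC_j$ are strays or neighbours of strays, so we can pick $v'\in\CC_j$ that is neither. Then $v$ and $v'$ lie in the same part. But the multiset of parts of the neighbours of $v$ is obtained from that of $v'$ by changing exactly one entry. This contradicts equitability.

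So the stray adjacent to $v$ lies in a pure cluster within distance $2$ of an impure cluster $\CC_\ell$. The pure cluster meets at most $\theta+1$ parts. Hence $\CC_\ell$ meets at most $d^2(\theta+1)$ parts, and has at most that many vertices of colour $0$, since these are lone. Its other cells have fewer than $n-\theta$ vertices because it is impure. Thus $\CC_\ell$ is counted by $N_\theta$. There are at most $d^2$ other clusters within distance $2$ of $\CC_\ell$, each with at most $\theta$ strays, and each stray has $d$ neighbours. We conclude that $u(X)\le d^3\theta N_\theta$. By (a), the number of pure split clusters is at most $|X|\le pd^3\theta N_\theta$.

An impure anchored cluster has at least $n/d>\theta$ vertices of non-zero colour. So all its cells have fewer than $n-\theta$ vertices, and it too is counted by $N_\theta$. Therefore $r\le2pd^3\theta N_\theta$. Dividing by $\theta$ and summing over $\theta<L$, we obtain
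\begin{equation}\label{r_bound}
r\log L\le2pd^3\Lambda.
\end{equation}

\emph{Step 2: bounding $q$.} Let $M_\theta$ be the number of sets $S_\alpha$ with more than $\theta$ vertices, and take the other $q-M_\theta$ sets as a family of bags. Call a part \emph{big} if it has more than $\theta$ vertices in $V^*$, or if it contains an unsplit frontier cluster. By \eqref{frontier}, there are at most $M_\theta+dr$ big parts.

Let $T$ and $T'$ be adjacent parts, neither of them big, such that $T\cap V^*$ is a bag. A neighbour of a vertex of $V^*$ lies in $V^*$ or in an unsplit frontier cluster. Hence every vertex of $T\cap V^*$ has a neighbour in $T'\cap V^*$, and conversely. The set $T'\cap V^*$ is either a bag or a single lone vertex. In both cases, the half-edges from $T\cap V^*$ to $T'$ are good.

Bad half-edges therefore occur only at bags whose part is big or adjacent to a big part. Their number is at most $d\theta(d+1)(M_\theta+dr)$. By (b), it follows that $q\le C\theta(M_\theta+r)$. Put $L'=\lceil\log L\rceil$, divide by $\theta$, and sum over $\theta<L'$:
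\[
q\log L'\le C\sum_{\theta<L'}M_\theta+CL'r\le C\sum_{\alpha=1}^q\min\{|S_\alpha|,L'\}+CL'r.
\]
A cluster with a major cell of non-zero colour is anchored, so at most $r$ of the sets $S_\alpha$ contain a major cell. The others are unions of minor cells. The last sum is thus at most $\Lambda+L'r$. By \eqref{r_bound}, $L'r\le C\Lambda$, and so $q\log\log L\le C\Lambda$. Together with \eqref{r_bound}, this proves the lemma.
\end{proof}

Now choose $L=L(d)\ge16$ so that $\log\log L\ge2KC_2$. If (a) and (b) hold, then by \eqref{Lambda_H} and Lemma~\ref{scales} every spurious partition satisfies
\[
H(f)\ge\tfrac12\Lambda\log n\ge Kt\log n.
\]
Lemma~\ref{expansion} therefore gives Proposition~\ref{two_cases}(ii), and \eqref{no_twins} is proved.

\subsection{When twins are present}\label{twins}
We drop the assumption \eqref{poly}, which was not used in \eqref{linked}. A pair of twins is a linked fort of size $2$, so \eqref{linked} gives $\lambda\le Ckn^{2-d}$ for every admissible $A$. With \eqref{no_twins}, this proves \eqref{upper}, and hence part (i) of Theorem~\ref{main_2}.

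\begin{proof}[Proof of Theorem~\ref{main_2}\textup{(ii)}]
Fix distinct $v,v'\in\CC_i$ and a block at $\CC_i$ of positive degree $a=a_{i,j}$. By hypothesis, $a\ge2$. In the unconditioned configuration model, with probability at least $cn^{-a}$, the half-edges of $v$ in this block go to $a$ distinct vertices other than $v,v'$, and those of $v'$ go one to each of the same vertices. Given these edges, the rest of the block is a configuration multigraph with bounded degrees, so the block is simple with probability at least $c$. Multiplying over the blocks at $\CC_i$, we see that $v$ and $v'$ are twins with probability at least $cn^{-d}$. Hence $\lambda\ge ckn^{2-d}$.

Let $T_i$ be the number of pairs of twins whose smaller cluster index is $i$. Let $I_i$ be the indicator of $T_i>0$, and put $\lambda'=\sum_i\E I_i$. Twins lie in clusters at distance at most $2$, so $I_i$ depends only on the blocks that meet clusters within distance $2$ of $i$. Thus $I_i$ is independent of $(I_j)_{j\notin B_i}$, where $B_i$ is the ball of radius $5$ about $i$ in the base graph. In this situation, the Chen--Stein bound \cite[Theorem 1]{AGG} states that
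\begin{equation}\label{chen_stein}
\Big|\Prob\Big[\sum_iI_i=0\Big]-\ee^{-\lambda'}\Big|
\le\frac{1-\ee^{-\lambda'}}{\lambda'}\sum_i\Big(\sum_{j\in B_i}\E I_i\E I_j+\sum_{j\in B_i\setminus\{i\}}\E[I_iI_j]\Big).
\end{equation}

The union of two distinct pairs of twins is a fort of size $3$ or $4$. When the pairs are counted by $T_i$ and $T_j$, this fort and its neighbours lie in boundedly many clusters determined by $i$ and $j$. So \eqref{subgraph} and \eqref{excess} show that $\E[T_i(T_i-1)]$, and $\E[T_iT_j]$ for $j\ne i$, are $O(n^{-3(d-2)/2})$. Also $\E T_i=O(n^{2-d})$. Consequently, both $\lambda-\lambda'$ and the sum over $i$ on the right of \eqref{chen_stein} are $O(kn^{-3(d-2)/2})=O(\lambda n^{-1/2})$. It follows that
\[
\Prob[G\text{ has twins}]=\big(1+O(n^{-1/2})\big)(1-\ee^{-\lambda}).
\]
Twins yield a spurious partition, so this settles the case $\lambda>\log n$. If $\lambda\le\log n$, the additional probability in \eqref{no_twins} is $O(\lambda n^{-1/2})=o(1-\ee^{-\lambda})$, as required.
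\end{proof}

\begin{proof}[Proof of Theorem~\ref{main_2}\textup{(iii)}]
Take $k/(2d)$ copies of $K_{d,d}$. Delete an edge $x_\ell y_\ell$ from the $\ell$-th copy, and add the edges $x_\ell y_{\ell+1}$, with indices read cyclically. Let $A$ be the adjacency matrix of the resulting connected $d$-regular graph.

Since $d\ge3$, each copy contains two vertices $i,j$ with the same $d$ neighbours. The blocks of $G$ are uniform perfect matchings. Composing them through each of the common neighbours gives $d$ independent uniform bijections from $\CC_i$ to $\CC_j$. By Bonferroni's inequality, these bijections all agree at some vertex with probability at least
\[
n\cdot n^{1-d}-\binom n2\big(n(n-1)\big)^{1-d}\ge\tfrac12n^{2-d}.
\]
On that event, some $v\in\CC_i$ and $v'\in\CC_j$ have the same neighbours. Exchanging them is an automorphism of $G$, and it carries the clusters to a different $A$-partition. The events for different copies involve disjoint sets of blocks, so they are independent. The clusters are therefore unique with probability at most $\exp(-kn^{2-d}/(4d))$.
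\end{proof}

\end{document}
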